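\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}[section]
\newtheorem{lmm}[prp]{Lemma}

\title{Spectrum Estimation at All Scales through Random Aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a weighted graph with $n$ nodes and Laplacian eigenvalues $\lambda_j$, we estimate the rational moments $\frac1n\sum_j (q/(q+\lambda_j))^k$ within $\epsilon$, simultaneously for all $k\ge1$ and all $q>0$, by growing random aggregates around random nodes. Up to logarithmic factors the cost is $\epsilon^{-2}$, which is optimal. It does not depend on the weights, on the degrees or on the range of $q$. Unbiased estimates of $l$ moments at $r$ values of $q$, with error $n^{-1/2}$, therefore cost $n+lr$ up to logarithmic factors. We also recover the spectral distribution function, with multiplicative resolution at every scale, from a number of queries that does not depend on the graph.
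\end{abstract}

\section{Introduction}

The eigenvalues of a large graph Laplacian can spread over many orders of magnitude, and the small ones carry the information on clusters and slow diffusion. Polynomial moments of low degree hardly distinguish them from zero. \emph{Rational} moments, which come with a scale parameter $q$, can be aimed at any part of the spectrum. This paper determines, up to logarithmic factors, what it costs to estimate them.

Barthelm\'e, Castell, Gaudilli\`ere, M\'elot, Quattropani and Tremblay \cite{BCG}, building on \cite{BTG}, obtained unbiased estimates of these moments from coupled Kirchhoff forests. Their cost is linear in the number $n$ of nodes. It also grows like the inverse of the smallest scale $q$, since their random walks run for a time of order $1/q$, and every additional moment or scale requires another pass over the nodes.

We remove these three dependencies. Around a random node we grow a cluster by \emph{internal diffusion limited aggregation}, and we replace the graph by this cluster with an absorbing boundary. The key fact is that, on every weighted graph, a cluster of $N$ nodes determines the return probability of the walk within $(1+\ln N)/N$ on average, at all times at once. Such a cluster can be sampled and processed in about $N^2$ operations. The cost is thus the inverse square of the error, and this is the balance at which a random choice of $N$ removes the bias for a logarithmic price.

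Several other routes to spectral estimation are known. Random trace estimation \cite{Hu} with a fast Laplacian solver \cite{ST} handles any given $q$, but processes all the edges. The sampler of \cite{ALV} produces approximate Kirchhoff forests in time nearly linear in $n$ for any $q$, after a global estimation of effective resistances; one forest is still needed for each moment and each scale. For the normalized Laplacian, a Wasserstein error $\epsilon$ can be reached in time $n\,\mathrm{poly}(1/\epsilon)$ \cite{BKM,JKM} or $2^{O(1/\epsilon)}$ \cite{CKSV}, and the latter is optimal among bounds independent of $n$ \cite{LLY}. These guarantees do not resolve scales below $\epsilon$. Recent local PageRank algorithms \cite{WY,LXYZ} depend only weakly on the killing rate; they approximate one column of one resolvent, with a tolerance proportional to the degree. Finally, the limit $q\to0$ of our problem is the counting of connected components, for which nearly optimal local algorithms are given in \cite{CRT,BKMT}.

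The closest work in technique is that of Li and Yang \cite{LY} on counting spanning trees. They use an internal aggregation process to cover the support of an obstacle problem, and they sample its exit points with random spanning trees, after a global computation of resistances. We use the same way of sampling exit points, and we show how to do without the global computation. The bound that holds uniformly in time (Theorem~\ref{thm:agg}) and its consequences for spectral estimation are, to our knowledge, new.

\subsection{Results}

We keep the notation of \cite{BCG}. The graph has node set $\X=\{1,\dots,n\}$, $m$ edges, no self-loops, and symmetric weights $w(x,y)\ge0$. We set $w(x)=\sum_yw(x,y)$. The Laplacian $L$ has entries $w(x,y)$ off the diagonal and $-w(x)$ on it, and $0=\lambda_0\le\dots\le\lambda_{n-1}$ are the eigenvalues of $-L$. The quantities of interest are
\[
F(q)=\frac1n\bigl|\{j<n:\lambda_j\le q\}\bigr|,
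\qquad
m_k(q)=\frac1n\sum_{j<n}\Bigl(\frac q{q+\lambda_j}\Bigr)^k,
\qquad q>0,\ k\ge1 .
\]
Let $\alpha=\max_xw(x)$ and $\beta=\frac1n\sum_x\max_yw(x,y)$. After a preprocessing of linear cost, Theorem~1 of \cite{BCG} gives unbiased estimates of $m_k(q)$, for $k\le l$ and $r$ values of $q\ge q_{\min}$, at cost
\begin{equation}\label{eq:old}
O\Bigl(nl\Bigl(\frac\beta{q_{\min}}+\log\frac\alpha{q_{\min}}+r\Bigr)\Bigr).
\end{equation}
Their variance is at most $m_k(q)/n$, so that the relative error is $O(n^{-1/2})$ when $m_k(q)$ is of order one.

Our preprocessing is also linear. For each node $x$, order its neighbours by label and cut $[0,w(x))$ into consecutive intervals $J(x,y)$ of length $w(x,y)$. A \textbf{query} returns one of the following: the total weight $w(x)$; the interval $J(x,y)$, which is empty if $y$ is not a neighbour of $x$; or the neighbour $y$ of $x$ whose interval contains a given number. A bucket sort and prefix sums, at cost $O(n+m)$, let us answer every query by binary search in $O(\log n)$ operations. Arithmetic on real numbers, integer parts, elementary functions and uniform random draws count as one operation. We write $\polylog(a)$ for $O(\ln^C(2a))$ with an absolute constant $C$.

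Theorems~\ref{thm:est}, \ref{thm:cost} and~\ref{thm:low} below yield our main result.

\begin{thm}\label{thm:main}
Let $0<\epsilon<1/2$. For every weighted graph, one can build a random table from which an estimate $\tilde m_k(q)$ can be read for any $k\ge1$ and any $q>0$, and such that
\[
\E\Bigl[\,\sup_{k\ge1,\;q>0}\bigl|\tilde m_k(q)-m_k(q)\bigr|\Bigr]\le\epsilon .
\]
\begin{itemize}
\item[i)] On average, building the table takes $O(\epsilon^{-2}\log^4(1/\epsilon))$ queries and $\epsilon^{-2}\polylog(1/\epsilon)$ operations, and reading one value takes $\polylog(k/\epsilon)$ operations.
\item[ii)] If $1/\epsilon$ is replaced by $n/\epsilon$ inside these logarithms, one can also ensure that every $\tilde m_k(q)$ is exactly unbiased, with variance at most $\epsilon^2$. In particular, unbiased estimates with standard deviation at most $n^{-1/2}$, for $k\le l$ and any $r$ values of $q\in(0,\infty)$, have mean cost
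\begin{equation}\label{eq:new}
(n+lr)\polylog(nl).
\end{equation}
\item[iii)] In the worst case $\Omega(\epsilon^{-2})$ queries are necessary, even for one pair $(k,q)$ and for unweighted graphs.
\end{itemize}
\end{thm}

From \eqref{eq:old} to \eqref{eq:new}, the parameters $\alpha$, $\beta$ and $q_{\min}$ disappear and the product $nlr$ becomes the sum $n+lr$. The price is a polylogarithmic factor. The error bound is additive, so the relative error is again $O(n^{-1/2})$ when $m_k(q)$ is of order one. For small $m_k(q)$ the variance bound $m_k(q)/n$ of \cite{BCG} is finer than ours. We show that this finer bound cannot be had for all $q$ with $o(m)$ queries, and that it can be had at total cost $(n+m+lr)\polylog(nl)$ (Proposition~\ref{prp:global}).

The authors of \cite{BCG} point out that their reconstruction of $F$ lacks an error bound. The uniformity in Theorem~\ref{thm:main} provides one: with $\epsilon^{-O(1/\gamma)}$ queries we get a function $\hat F$ such that, with probability at least $1-\epsilon$,
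\begin{equation}\label{eq:cdf}
F\Bigl(\frac q{1+\gamma}\Bigr)-\epsilon\le\hat F(q)\le F\bigl((1+\gamma)q\bigr)+\epsilon
\qquad\text{for all }q>0 .
\end{equation}

\subsection{Outline of the paper}

Section~\ref{sec:mc} introduces the aggregates and the estimator, and states the error bounds. Section~\ref{sec:sampling} explains how the estimator is computed, and states upper and lower bounds on its cost. Section~\ref{sec:cdf} establishes \eqref{eq:cdf}. The proofs of Theorems~\ref{thm:main} to~\ref{thm:low} are in Section~\ref{sec:proofs}, and Section~\ref{sec:room} lists some limitations. Appendix~\ref{app:sdd} extends the method to diagonally dominant matrices. Appendices~\ref{app:tree} and~\ref{app:poly} contain the facts we need on spanning tree sampling and on polynomial approximation.

\section{Monte Carlo estimates using random aggregates}\label{sec:mc}

Let $(X_t)_{t\ge0}$ be the continuous time walk with generator $L$. The matrices $p_t=e^{tL}$ and $K_q=q(q\Id-L)^{-1}$ are symmetric and stochastic. For $A\subset\X$, let $\tau_A$ be the exit time from $A$, let $L_A$ be the principal submatrix of $L$ indexed by $A$, and set
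\[
p_t^A=e^{tL_A},\qquad K_{q,A}=q(q\Id-L_A)^{-1}.
\]
Thus $p^A_t(x,y)=\Pb_x(X_t=y,\ t<\tau_A)$. If $T_k$ is the $k$-th point of a Poisson process of rate $q$, then
\begin{equation}\label{eq:gamma}
K_{q,A}^k=\E\bigl[p^A_{T_k}\bigr],\qquad m_k(q)=\frac1n\Tr K_q^k=\E\Bigl[\frac1n\Tr p_{T_k}\Bigr].
\end{equation}
A bound on return probabilities that is uniform in $t$ therefore controls all the rational moments.

\subsection{Internal aggregation}

The \textbf{aggregate} started at $x$ is the following random sequence of sets \cite{DF,LBG}. We begin with $A_1=\{x\}$. Given $A_j$, we run a new independent walk from $x$, we call $Y_j$ the first node outside $A_j$ that it visits, and we set $A_{j+1}=A_j\cup\{Y_j\}$. If $A_j$ is already the connected component of $x$, then $Y_j$ is undefined and $A_{j+1}=A_j$. No parameter $q$ enters this construction.

The errors made by replacing the graph with $A_j$ are
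\[
\Delta_j=\sup_{t\ge0}\bigl(p_t(x,x)-p_t^{A_j}(x,x)\bigr),
\qquad
\Delta_j^{k,q}=K_q^k(x,x)-K_{q,A_j}^k(x,x).
\]
Both are non-negative and non-increasing in $j$, and $\Delta_j^{k,q}\le\Delta_j$ by \eqref{eq:gamma}. For an integer $M\ge1$ we write
\[
\Lambda=1+\ln M,\qquad\Lambda_k=\min(k,\Lambda).
\]

\begin{thm}\label{thm:agg}
For every weighted graph and every node $x$,
\[
\E\Bigl[\sum_{j\le M}\Delta_j\Bigr]\le\Lambda,
\qquad
\E\Bigl[\Bigl(\sum_{j\le M}\Delta_j\Bigr)^2\Bigr]\le2\Lambda^2 .
\]
In particular $\E[\Delta_M]\le\Lambda/M$. For all $k$ and $q$, the same three bounds hold for $\Delta_j^{k,q}$ with $\Lambda_k$ in place of $\Lambda$.
\end{thm}

The reason is simplest for $k=1$. The error $\Delta^{1,q}_j$ is at most the conditional mean of $K_q(Y_j,x)$. The nodes $Y_j$ are distinct, and the column $K_q(\cdot,x)$ has total mass one.

\subsection{Random truncation}

We now stop the aggregate at a random size and reweight the increments. This is the debiasing method of \cite{RG}; randomly truncated explorations were used to count components in \cite{CRT,BKMT}.

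Fix $M=2^h$ with $h\ge1$. Draw $x$ uniformly in $\X$ and let $(A_j)$ be the aggregate started at $x$. Draw independently a level $I\in\{0,\dots,h\}$ with $\Pb(I\ge i)=4^{-i}$ for $i\le h$. Set
\begin{equation}\label{eq:Z}
Z_{k,q}=u_0+\sum_{i=1}^I4^i(u_i-u_{i-1}),
\qquad u_i=K^k_{q,A_{2^i}}(x,x).
\end{equation}
Only the first $2^I$ sets are needed. Since $0\le u_0\le\dots\le u_h\le1$, we have $0\le Z_{k,q}\le M^2$. We call $\hat m_k(q)$ the average of $s$ independent copies of $Z_{k,q}$, the same $s$ aggregates and levels being used for all $k$ and $q$.

\begin{thm}\label{thm:est}
For all $k\ge1$ and $q>0$,
\[
0\le m_k(q)-\E[\hat m_k(q)]\le\frac{\Lambda_k}M,
\qquad
\Var\bigl(\hat m_k(q)\bigr)\le\frac{49\Lambda_k^2}s,
\]
and $\hat m_k(q)$ is unbiased when $M\ge n$. Moreover,
\begin{equation}\label{eq:unif}
\E\Bigl[\sup_{k,q}\bigl|\hat m_k(q)-m_k(q)\bigr|\Bigr]\le28\Lambda\sqrt{\frac{\ln(2s)}s}+\frac\Lambda M .
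\end{equation}
\end{thm}

\section{Sampling the aggregates}\label{sec:sampling}

The size $N=2^I$ satisfies
\begin{equation}\label{eq:size}
\E[N^2]\le\sum_{i\le h}4^i\,\Pb(I\ge i)=h+1 .
\end{equation}
We can thus afford about $N^2$ operations for an aggregate of size $N$. Two obstacles remain. A walk may need arbitrarily many jumps to leave a set that contains heavy edges. And the numbers $u_i$ must be made available for infinitely many pairs $(k,q)$.

\subsection{Exit points from wired forests}

The \textbf{wired graph} of $A\subset\X$ has node set $A\cup\{\partial\}$. It contains the edges inside $A$, and an edge $\{z,\partial\}$ of weight
\[
\kappa(z)=w(z)-\sum_{y\in A}w(z,y)
\]
for each $z\in A$ with $\kappa(z)>0$. By the \textbf{random spanning tree} of a connected weighted graph we mean a spanning tree chosen with probability proportional to the product of its edge weights. For a wired graph this is a Kirchhoff forest on $A$ with node dependent rates $\kappa(z)$. By Wilson's theorem \cite{Wi}, its branch from $x$ to $\partial$ has the law of the loop-erased walk from $x$. The last node before $\partial$ is therefore distributed as the node from which the walk leaves $A$. Following \cite{LY}, we sample this tree instead of the walk.

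\begin{lmm}\label{lem:grow}
Given $x$, $M$ and $0<\eta<1/2$, one can generate successively sets $\{x\}=A'_1\subset\dots\subset A'_M$ whose joint law is within total variation distance $\eta$ of that of the aggregate. Each step adds one neighbour of the current set, as long as there is one outside it. For every $N\le M$, the first $N$ sets and the matrix $L_{A'_N}$ are obtained with $O(N^2)$ queries and $N^2\polylog(M/\eta)$ operations.
\end{lmm}

\subsection{Separating the scales}

At a given scale $q$, edges much lighter than $q$ can be deleted and edges much heavier than $q$ can be contracted. Each edge then matters at only a logarithmic number of dyadic scales. This kind of windowing is familiar in graph sparsification \cite{BK}.

\begin{lmm}\label{lem:scales}
Suppose we are given the wired graph of a set $A$ of $N$ nodes, with $m_A$ edges, a unit vector $b\in\mathbb R^A$, an integer $D\ge1$ and $0<\eta<1/2$. In $(N+m_A)\,D\polylog(ND/\eta)$ operations one can list the steps of a step function $\nu\in\mathbb Z\mapsto(c_0(\nu),\dots,c_D(\nu))$ such that, with probability at least $1-\eta$,
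\[
\bigl|c_d(\nu)-\langle b,K^d_{2^\nu,A}\,b\rangle\bigr|\le\eta
\qquad\text{for all }\nu\in\mathbb Z\text{ and }0\le d\le D .
\]
\end{lmm}

A few moments at the dyadic scales determine all the others.

\begin{lmm}\label{lem:poly}
For $0<\eta<1/2$ there is an integer $D=O(\log^2(1/\eta))$ with the following property. Given $k\ge1$ and $q>0$, set $\nu=\lfloor\log_2(q/k)\rfloor$. In $\polylog(k/\eta)$ operations one can compute $a_0,\dots,a_D$ with $|a_d|\le2\cdot6^D$ and
\[
\sup_{\lambda\ge0}\biggl|\Bigl(\frac q{q+\lambda}\Bigr)^k-\sum_{d\le D}a_d\Bigl(\frac{2^\nu}{2^\nu+\lambda}\Bigr)^d\biggr|\le\eta .
\]
\end{lmm}

\subsection{Sampling costs}

These three lemmas give an implementation of $\hat m$.

\begin{thm}\label{thm:cost}
Let $s\ge1$, $M=2^h\ge2$ and $0<\delta<1/2$. With $O(s\log M)$ queries and $s\polylog(sM/\delta)$ operations on average, one can build a table from which any value $\tilde m_k(q)$ is read at mean cost $\polylog(ksM/\delta)$. It can be coupled with the estimator of Theorem~\ref{thm:est} so that
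\[
\E\Bigl[\sup_{k,q}\bigl|\tilde m_k(q)-\hat m_k(q)\bigr|^2\Bigr]\le\delta^2 .
\]
If $M\ge n$, then $\E[\tilde m_k(q)]=m_k(q)$ for all $k$ and $q$.
\end{thm}

The rate $\epsilon^{-2}$ cannot be improved, even when $m_k(q)$ is known to be small. The next result is a variant of the lower bound of \cite{CRT} for counting components, adapted to our queries.

\begin{thm}\label{thm:low}
Let $c\ge3$ be an integer, let $0<\epsilon\le1/(32c)$, and let $n\ge4/(c\epsilon^2)$ be a multiple of $2c$. Let $k\ge1$ and $0<q\le\epsilon/(4c^2)$. There is a family of unweighted $(c-1)$-regular graphs on $n$ nodes, all with $m_k(q)\le2/c$, with the following property. Any algorithm that estimates $m_k(q)$ within $\epsilon$ with probability at least $3/4$ on each of them makes, on one of them, at least $C_0\epsilon^{-2}$ queries on average. Here $C_0>0$ is an absolute constant.
\end{thm}

Take $n\ge2^{13}c$ and $\epsilon^2=8/(cn)$. By Chebyshev's inequality, an unbiased estimator with variance at most $m_k(q)/n$ then needs $\Omega(cn)=\Omega(m)$ queries for small $q$. This is also tight up to logarithmic factors.

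\begin{prp}\label{prp:global}
In $(n+m)\polylog(n)$ operations one can build a table from which, for any $k\ge1$ and $q>0$, an unbiased estimate of $m_k(q)$ with variance at most $m_k(q)/n$ is read at mean cost $\polylog(kn)$.
\end{prp}

\section{Estimating the spectral cumulative distribution function}\label{sec:cdf}

As in \cite{BCG}, we use the fact that $\lambda\le q$ if and only if $q/(q+\lambda)\ge1/2$. We replace the indicator of $[1/2,1]$ with one polynomial, which serves for all $q$.

\begin{thm}\label{thm:cdf}
Let $0<\epsilon,\gamma<1/2$. For every weighted graph, with $\epsilon^{-O(1/\gamma)}$ queries and operations on average, one can build a function $\hat F$ that satisfies \eqref{eq:cdf} with probability at least $1-\epsilon$. Each value of $\hat F$ is read at a mean cost polynomial in $\gamma^{-1}\log(1/\epsilon)$.
\end{thm}

\begin{proof}
We use a standard amplification. Consider the continuous function equal to $1/8$ on $J_-=[0,\frac12-\frac\gamma5]$, equal to $7/8$ on $J_+=[\frac12+\frac\gamma5,1]$, and affine in between. By Jackson's theorem \cite{Ch}, a polynomial $P_0$ of degree $O(1/\gamma)$ approximates it within $1/8$ on $[0,1]$. Let $g=\lceil8\ln(2/\epsilon)\rceil$, and let $P(y)$ be the probability that a binomial variable with parameters $g$ and $P_0(y)$ is at least $g/2$. Then $P=\sum_{k\le D}a_ky^k$ has degree $D=O(\gamma^{-1}\log(1/\epsilon))$ and maps $[0,1]$ into itself. By Hoeffding's inequality, $P\le\epsilon/2$ on $J_-$ and $P\ge1-\epsilon/2$ on $J_+$.

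The number $q/(q+\lambda)$ lies in $J_-$ if $\lambda>(1+\gamma)q$, and in $J_+$ if $\lambda\le q/(1+\gamma)$. Hence
\[
F\Bigl(\frac q{1+\gamma}\Bigr)-\frac\epsilon2\le a_0+\sum_{k=1}^Da_km_k(q)\le F\bigl((1+\gamma)q\bigr)+\frac\epsilon2 .
\]
Lemma~\ref{lem:coef} gives $|a_k|\le6^D$. Apply Theorem~\ref{thm:main}\,i) with accuracy $\epsilon^2/(2D6^D)$, and set $\hat F(q)=a_0+\sum_{k=1}^Da_k\tilde m_k(q)$. By Markov's inequality, with probability at least $1-\epsilon$ all the moment errors are at most $\epsilon/(2D6^D)$. On this event \eqref{eq:cdf} holds.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} to~\ref{thm:low}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:agg}}

We need a maximal inequality, which we derive from Rota's reverse martingale \cite{Ro}.

\begin{lmm}\label{lem:max}
For every $x\in\X$ and every non-empty $B\subset\X$, one has $\sum_{y\in B}\sup_{t\ge0}p_t(y,x)\le1+\ln|B|$.
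\end{lmm}

\begin{proof}
Start the walk from the uniform law, which is reversible. By the Markov property,
\[
W_t=p_t(X_t,x)=\Pb\bigl(X_0=x\mid X_u,\ u\ge t\bigr).
\]
So $(W_t)$ is a reverse martingale with values in $[0,1]$ and mean $1/n$. Its supremum $W^*$ over rational times satisfies $\Pb(W^*>a)\le1/(na)$, by Doob's inequality. For rational $t$ we have $p_{2t}(y,x)=\E_y[W_t]\le\E_y[W^*]$, and by continuity this bound holds for all $t$. The sum to be estimated is therefore at most
\[
n\,\E\bigl[\one_{\{X_0\in B\}}W^*\bigr]\le\int_0^1\min\Bigl(|B|,\frac1a\Bigr)da=1+\ln|B| .\qedhere
\]
\end{proof}

Let $\varphi(y)=\sup_tp_t(y,x)$, and agree that $\varphi(Y_j)=0$ when $Y_j$ is undefined. The nodes $Y_j$ are distinct, so the lemma gives, surely,
\begin{equation}\label{eq:mass}
\sum_{j\le M}\varphi(Y_j)\le\Lambda .
\end{equation}
For a fixed set $A\ni x$ and any $t$, the strong Markov property gives
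\[
p_t(x,x)-p^A_t(x,x)=\E_x\bigl[\one_{\{\tau_A\le t\}}\,p_{t-\tau_A}(X_{\tau_A},x)\bigr]\le\E_x\bigl[\one_{\{\tau_A<\infty\}}\,\varphi(X_{\tau_A})\bigr].
\]
With $\mathcal F_j=\sigma(A_1,\dots,A_j)$, this reads
\[
\Delta_j\le a_j:=\E[\varphi(Y_j)\mid\mathcal F_j].
\]
By \eqref{eq:mass}, $\E[\sum_{i=j}^Ma_i\mid\mathcal F_j]\le\Lambda$ for every $j$. The case $j=1$ is the first claim. The second follows from
\[
\E\Bigl[\Bigl(\sum_{j\le M}a_j\Bigr)^2\Bigr]\le2\sum_{j\le M}\E\Bigl[a_j\,\E\Bigl[\sum_{i=j}^Ma_i\Bigm|\mathcal F_j\Bigr]\Bigr]\le2\Lambda^2,
\]
and the third from $M\Delta_M\le\sum_{j\le M}\Delta_j$.

Since $\Delta_j^{k,q}\le\Delta_j$, it remains to bound $\Delta_j^{k,q}$ with $k$ in place of $\Lambda$. Take the Poisson process in \eqref{eq:gamma} independent of the walk, so that
\[
K^k_q(x,x)-K^k_{q,A}(x,x)=\Pb_x(X_{T_k}=x,\ \tau_A\le T_k).
\]
Given the past at time $\tau_A$, if $k-i$ Poisson points have occurred with $1\le i\le k$, this event has probability $K^i_q(X_{\tau_A},x)$. We can thus repeat the argument with $\varphi=\sum_{i=1}^kK_q^i(\cdot,x)$, whose total mass is $k$. \qed

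\subsection{Proof of Theorem~\ref{thm:est}}

\noindent\textbf{Bias.} Given $x$ and the aggregate, the mean of \eqref{eq:Z} telescopes to $u_h=K_q^k(x,x)-\Delta_M^{k,q}$. The bias is thus $\E[\Delta^{k,q}_M]\le\Lambda_k/M$. It vanishes for $M\ge n$, since $A_M$ is then the component of $x$.

\medskip\noindent\textbf{Variance.} We have $0\le u_i-u_{i-1}\le\Delta^{k,q}_{2^{i-1}}$, and $4^i\one_{\{I\ge i\}}$ has $L^2$ norm $2^i$. By Minkowski's inequality and the monotonicity of $\Delta_j^{k,q}$,
\[
\E\bigl[Z_{k,q}^2\mid x,(A_j)\bigr]^{1/2}\le1+\sum_{i=1}^h2^i\Delta^{k,q}_{2^{i-1}}\le1+4\sum_{j\le M}\Delta_j^{k,q}.
\]
Theorem~\ref{thm:agg} then gives $\E[Z_{k,q}^2]^{1/2}\le1+4\sqrt2\,\Lambda_k\le7\Lambda_k$.

\medskip\noindent\textbf{Uniform bound.} Define $Z(t)$ by \eqref{eq:Z} with $u_i(t)=p_t^{A_{2^i}}(x,x)$ in place of $u_i$, and let $Z_1,\dots,Z_s$ be the $s$ copies. By \eqref{eq:gamma}, the supremum in \eqref{eq:unif} is at most $\sup_t|\frac1s\sum_aZ_a(t)-\frac1n\Tr p_t|$. The two previous computations, with $\Delta_j$ in place of $\Delta_j^{k,q}$, give
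\[
0\le\tfrac1n\Tr p_t-\E[Z(t)]\le\Lambda/M,\qquad\E\bigl[\|Z\|_\infty^2\bigr]\le49\Lambda^2 .
\]
By the spectral theorem, each $u_i(t)$ is continuous and non-increasing in $t$, with values in $[0,1]$. The total variation $V$ of $Z$ on $[0,\infty)$ is thus at most $1+2\sum_{i=1}^I4^i$, and $\E[V]\le1+2h\le3\Lambda$.

With independent uniform signs $\sigma_a$, symmetrization gives
\[
\E\sup_t\Bigl|\frac1s\sum_a\bigl(Z_a(t)-\E[Z(t)]\bigr)\Bigr|\le2\,\E\sup_t\Bigl|\frac1s\sum_a\sigma_aZ_a(t)\Bigr| .
\]
Condition on the $Z_a$, and let $\bar V$ be the average of their total variations. The average of their variations on $[0,t]$ is continuous in $t$ and grows from $0$ to $\bar V$. So there is a set of at most $s$ times such that every $t$ satisfies $\frac1s\sum_a|Z_a(t)-Z_a(t')|\le\bar V/s$ for some $t'$ in this set. By the bound on the maximum of $2s$ sub-Gaussian variables, the conditional mean of the last supremum is at most
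\[
\frac{\bar V}s+\frac1s\Bigl(2\ln(2s)\sum_a\|Z_a\|_\infty^2\Bigr)^{1/2}.
\]
By Jensen's inequality, twice the mean of this quantity is at most $6\Lambda/s+14\Lambda\sqrt{2\ln(2s)/s}\le28\Lambda\sqrt{\ln(2s)/s}$. \qed

\subsection{Proof of Lemma~\ref{lem:grow}}

An edge belongs to the random spanning tree with probability equal to its weight times its effective resistance. We call this number its \emph{marginal}. By Rayleigh monotonicity, marginals do not increase when the graph is enlarged \cite{LP}. We use the following form of a result of Anari, Liu and Vuong \cite{ALV}, proved in Appendix~\ref{app:tree}.

\begin{lmm}\label{lem:tree}
Consider a connected weighted graph on $N$ nodes. Suppose we are given one of its spanning trees, positive numbers $\bar\pi_e$ on its edges with sum $U$, and a way to draw an edge $e$ with probability $\bar\pi_e/U$. For $0<\eta<1/2$, there is a procedure that returns a spanning tree after $(N+U)\polylog((N+U)/\eta)$ draws and operations. If each $\bar\pi_e$ is at least the marginal of $e$, its output is within total variation distance $\eta$ of the random spanning tree.
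\end{lmm}

We maintain such bounds $\bar\pi_e$ while the set grows. We estimate them from sampled trees, as in \cite{ALV}, and we refresh them along the binary expansion of the current size, as in \cite{BS}. Let $x_1=x,x_2,\dots$ be the successive nodes, and let $G_j$ be the connected graph induced by $A'_j=\{x_1,\dots,x_j\}$. Let $E_j$ be the set of edges between $x_j$ and the earlier nodes, so that $|E_j|<j$. When $x_j$ arrives, $j$ queries give $w(x_j)$ and $E_j$, and we update the weights $\kappa$. The edges through which the nodes were added form a spanning tree of $G_j$.

\medskip\noindent\textbf{Maintaining the bounds.} The binary expansion of $j$ cuts $\{1,\dots,j\}$ into at most $1+\log_2j$ consecutive blocks, whose lengths are decreasing powers of two. The edges of a block are those of the sets $E_i$ with $i$ in the block. For each block we store positive bounds on its edges, with sum at most $3j$, and an alias table \cite{Wa} to draw from them.

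When $x_j$ arrives, $j\ge2$, we first set $\bar\pi_e=1$ on $E_j$. If the old bounds were valid for $G_{j-1}$, all bounds are now valid for $G_j$. Let $\ell$ be the largest power of two dividing $j$. The only new block is $\{j-\ell+1,\dots,j\}$, and it has fewer than $\ell j$ edges. With Lemma~\ref{lem:tree} we draw $\lceil8\ell\ln(M^3/\eta)\rceil$ independent spanning trees of $G_j$. For each edge $e$ of the new block we then set
\[
\bar\pi_e=2\hat\pi_e+1/\ell,
\]
where $\hat\pi_e$ is the fraction of these trees that contain $e$. These numbers always sum to at most $2(j-1)+j\le3j$. Let $\pi_e$ be the marginal of $e$ in $G_j$. The new bound can fail only if $\pi_e>1/\ell$ and $\hat\pi_e<\pi_e/2$. For exact samples, Chernoff's bound shows that this has probability at most $\eta/M^3$.

\medskip\noindent\textbf{Adding a node.} If all $\kappa(z)$ vanish, the set is a component and it no longer changes. Otherwise its wired graph is connected and contains $G_j$. The stored bounds, completed by $\bar\pi_e=1$ on the edges at $\partial$, are therefore valid for it. We draw a spanning tree of the wired graph, and we call $z$ the last node before $\partial$ on the branch from $x$. We query the intervals $J(z,x_i)$ for $i\le j$, and we draw a uniform point in their complement in $[0,w(z))$. One more query returns a node $x_{j+1}=y\notin A'_j$, with probability $w(z,y)/\kappa(z)$. For an exact tree, $y$ has the exit law of the walk, by Wilson's theorem.

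\medskip\noindent\textbf{Error and cost.} Suppose first that the tree sampler is exact whenever its bounds are valid. There are at most $M$ steps and $M^2/2$ edges, so all bounds stay valid with probability at least $1-\eta/2$. The sampler is called $O(M^2\log(M/\eta))$ times, and we choose its accuracy so that its total variation errors add up to at most $\eta/2$. The total error is then at most $\eta$.

At step $j$ the bounds sum to $O(j\log(2j))$. The step thus costs $O(j)$ queries and $\ell j\polylog(M/\eta)$ operations. The values of $\ell$ for $j\le N$ sum to at most $N(1+\log_2N)$, which gives the stated cost. \qed

\subsection{Proof of Lemma~\ref{lem:scales}}

We take $c_0=1$. Let $R=(8DN^{5/2}/\eta)^2$. At scale $q=2^\nu$, call an edge $e$ of the wired graph \emph{light} if $w_e<q/R$, \emph{heavy} if $w_e>qR$, and \emph{live} otherwise. Functions on $A$ are extended by $0$ at $\partial$, and $\nabla_ev$ is the difference of $v$ along $e$. Each node of $A$ meets at most $N$ edges, and there are at most $N^2$ edges in all.

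\medskip\noindent\textbf{Deleting and contracting.} Let $L'$ be obtained from $L_A$ by deleting the light edges of the wired graph, and let $K'=q(q\Id-L')^{-1}$. The resolvent identity and Gershgorin's theorem give
\[
\|K_{q,A}-K'\|\le\|L_A-L'\|/q\le2N/R .
\]
For $f\in\mathbb R^A$, the vector $u=K'f$ minimizes $Q(v)-2\langle f,v\rangle$, where
\[
Q(v)=\|v\|^2+\sum_{e\text{ not light}}\frac{w_e}q(\nabla_ev)^2 .
\]
The connected components of the heavy edges, isolated nodes included, will be called \emph{classes}. Let $\mathcal V$ be the space of functions that are constant on each class, hence zero on the class of $\partial$. Let $\Pi$ be the orthogonal projection on $\mathcal V$, and let $\bar Kf$ be the minimizer of the same functional over $\mathcal V$. Then $\bar K$ is a symmetric contraction, and $\bar Kf$ minimizes $Q(u-v)$ over $v\in\mathcal V$.

Suppose $\|f\|=1$. The flow $(w_e/q)\nabla_eu$ on the edges that are not light has divergence $f-u$ on $A$, and $\|f-u\|_1\le\sqrt N$. Take such an edge with $\nabla_eu\ne0$, and a level $a\ne0$ strictly between the values of $u$ at its ends. Sum the divergence over $\{u>a\}$ if $a>0$, and over $\{u<a\}$ if $a<0$. This set avoids $\partial$, and all the edges leaving it contribute with the same sign. Therefore
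\[
\frac{w_e}q|\nabla_eu|\le\sqrt N .
\]
On heavy edges we get $|\nabla_eu|\le\sqrt N/R$. Consequently $v=u-\Pi u$ satisfies $|v|\le N^{3/2}/R$ at every node, and $\|v\|^2\le N^4/R^2$. In $Q(v)$ the live edges contribute at most $2NR\|v\|^2$. Each heavy edge contributes at most $N/R$, because $\nabla_ev=\nabla_eu$ there. Hence
\[
\|u-\bar Kf\|^2\le Q(u-\bar Kf)\le Q(v)\le(1+2NR)\frac{N^4}{R^2}+\frac{N^3}R\le\frac{4N^5}R .
\]
So $\|K_{q,A}-\bar K\|\le4N^{5/2}/\sqrt R=\eta/(2D)$. Both operators are contractions, so $\|K^d_{q,A}-\bar K^d\|\le\eta/2$ for $1\le d\le D$.

\medskip\noindent\textbf{Computing $\langle b,\bar K^db\rangle$.} Each edge is live for at least one and at most $1+2\log_2R$ values of $\nu$. We list these values and visit them in decreasing order, so that classes only merge. A union--find structure maintains the classes $C$, their sizes, the sums $b(C)=\sum_{z\in C}b(z)$, and the number
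\[
\|\Pi b\|^2=\sum_{C\not\ni\partial}b(C)^2/|C| .
\]
On a maximal interval of values of $\nu$ without live edges, the classes do not change and $\bar K=\Pi$. Such an interval makes one step, with $c_d=\|\Pi b\|^2$ for $d\ge1$.

At a scale with $m_\nu\ge1$ live edges, a class $C\not\ni\partial$ that meets no live edge still contributes $b(C)^2/|C|$. At most $2m_\nu$ other classes avoid $\partial$, so the total of these contributions is obtained from $\|\Pi b\|^2$ by subtraction. With one coordinate for each of these other classes, $Q$ has a positive definite diagonally dominant matrix with $O(m_\nu)$ non-zero entries. Applying $\bar K$ amounts to solving a linear system with this matrix. By \cite{ST}, such a system is solved with relative error $\eta'$ in the norm $Q^{1/2}$, with probability at least $1-\eta'$, in $m_\nu\polylog(m_\nu/\eta')$ operations.

Since $\|v\|^2\le Q(v)$ and $Q(\bar Kf)\le\|f\|^2$, one solve makes a Euclidean error of at most $\eta'\|f\|$. After $d\le D$ successive solves the error is at most $(1+\eta')^D-1$. We take $\eta'$ equal to $\eta/4$ divided by the total number of solves over all scales. Then this error is at most $\eta/2$, and all solves succeed with probability at least $1-\eta$. The cost bound follows from $\sum_\nu m_\nu\le m_A(1+2\log_2R)$. \qed

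\subsection{Proofs of Theorem~\ref{thm:cost} and Proposition~\ref{prp:global}}

Set $\eta=\delta^2/(36s^2M^8)$. Draw $s$ independent pairs $(x,I)$. For each, run the procedure of Lemma~\ref{lem:grow}, with parameters $M$ and $\eta$, up to step $2^I$. Let $m'_k(q)\in[0,M^2]$ be the average of the values \eqref{eq:Z} on these sets. The function $m'$ can be coupled with $\hat m$ so that they coincide with probability at least $1-s\eta$. If $M\ge n$, then $m'$ is exactly unbiased: the sequence of sets, continued up to step $M$, is independent of $I$ and always ends with the component of $x$.

Take $D$ from Lemma~\ref{lem:poly}. Apply Lemma~\ref{lem:scales}, with $b=\one_x$ and accuracy $\eta/(2(D+1)6^D)$, to each set $A'_{2^i}$ with $i\le I$. There are at most $sM$ such sets. Now $m'_k(q)$ is a linear combination of the corresponding numbers $K^k_{q,A}(x,x)$. Its coefficients do not depend on $(k,q)$, and their absolute values sum to at most $2M^2$. We form the same linear combination $(\bar c_d(\nu))_{d\le D}$ of the step functions, by sorting their jumps and taking partial sums. The table consists of this step function and of the sampled matrices. By \eqref{eq:size}, its mean cost is as stated.

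Given $(k,q)$, we compute $\nu$ and the $a_d$ of Lemma~\ref{lem:poly}, and we find $\nu$ in the table by binary search. Let $m''_k(q)$ be the point of $[0,M^2]$ closest to $\sum_da_d\bar c_d(\nu)$. Outside an event of probability at most $sM\eta$, the two lemmas give $|m''_k(q)-m'_k(q)|\le4M^2\eta$ for all $(k,q)$. Therefore
\[
\E\bigl[\sup|m''-m'|^2\bigr]\le16M^4\eta^2+sM^5\eta\le17sM^5\eta .
\]
To cancel the remaining numerical bias, we store with the table an independent Bernoulli variable $\xi$ of mean $\theta=1/(sM^3)$, and we return
\begin{equation}\label{eq:debias}
\tilde m_k(q)=m''_k(q)+\frac\xi\theta\bigl(m'_k(q)-m''_k(q)\bigr).
\end{equation}
When $\xi=1$, we compute $m'_k(q)$ by matrix inversion and repeated squaring, in $O(sM^3\log(2k))$ operations. This adds $O(\log(2k))$ to the mean cost of a reading. Averaging over $\xi$ shows that $\tilde m$ and $m'$ have the same mean. Finally $\tilde m-m'=(1-\xi/\theta)(m''-m')$ and $\E[(1-\xi/\theta)^2]\le1/\theta$, so that
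\[
\E\bigl[\sup|\tilde m-\hat m|^2\bigr]\le34s^2M^8\eta+2sM^4\eta\le\delta^2 .
\]
This proves Theorem~\ref{thm:cost}.

For Proposition~\ref{prp:global}, let $b$ have independent uniform entries in $\{\pm n^{-1/2}\}$, as in \cite{Hu}. Then $\langle b,K_q^kb\rangle$ has mean $m_k(q)$ and variance at most $2n^{-2}\Tr K_q^{2k}\le2m_k(q)/n$. Let $m'$ now be the average of three independent copies. Lemmas~\ref{lem:scales} and~\ref{lem:poly}, used as above with $A=\X$, give $m''\in[0,1]$ with $\E[(m''-m')^2]\le4\eta^2+3\eta\le5\eta$. Define $\tilde m$ by \eqref{eq:debias}, with $\theta=n^{-3}$ and $\eta=n^{-5}/15$. It is unbiased, and since $m_k(q)\ge1/n$,
\[
\Var\bigl(\tilde m_k(q)\bigr)\le\frac{2m_k(q)}{3n}+\frac1{3n^2}\le\frac{m_k(q)}n .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:low}}

Our graphs are disjoint unions of $n/(2c)$ double covers of the complete graph on $c$ nodes. Each cover is described by $H=\binom c2$ signs $\sigma_{uv}$. Its nodes are the pairs $(u,\pm)$, and $(u,\sigma)$ is joined to $(v,\sigma\sigma_{uv})$ for all $v\ne u$. We give consecutive labels to $(v,+)$ and $(v,-)$. Every query can then be answered by looking at one sign at most.

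Let $\Pb_p$ be the following law. Independently in each cover, with probability $p$ one uniformly chosen sign is negative and the others are positive; otherwise all signs are positive. The cover has one component in the first case and two in the second. Let $\rho\le1/c$ be the number of components divided by $n$. The non-zero Laplacian eigenvalues of a connected unweighted graph on at most $2c$ nodes are at least $(2c)^{-2}$. Thus
\[
\rho\le m_k(q)\le\rho+4c^2q\le\rho+\epsilon\le2/c .
\]
Take $p_\pm=\frac12\pm8c\epsilon\in[\frac14,\frac34]$. Under $\Pb_{p_\pm}$, the variable $\rho$ has mean $\frac3{4c}\mp4\epsilon$ and variance at most $1/(8cn)\le\epsilon^2/32$.

Consider an algorithm as in the statement that makes at most $S$ queries on average on each graph. Stop it if it attempts more than $20S$ queries. Under either law, its output is within $3\epsilon$ of $\E[\rho]$ with probability at least $\frac34-\frac1{32}-\frac1{20}>\frac23$. The two laws of its transcript are therefore at total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$.

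We now bound this entropy one query at a time. A sign carries no information if it has been read already, or if a negative sign has been seen in its cover. Otherwise $i<H$ signs have been read in the cover, all positive, and the new one is negative with probability $\psi(p)=p/(H-pi)$. On $[\frac14,\frac34]$ we have $\frac1{4H}\le\psi\le\frac34$ and $|\psi'|\le16/H$. Since $H\ge c^2/3$, the relative entropy of this observation is at most
\[
\frac{(\psi(p_+)-\psi(p_-))^2}{\psi(p_-)(1-\psi(p_-))}\le16H\Bigl(\frac{256\,c\epsilon}H\Bigr)^2\le3\cdot2^{20}\epsilon^2 .
\]
The chain rule gives $20S\cdot3\cdot2^{20}\epsilon^2\ge2/9$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $M$ be the smallest power of two that is at least $100\epsilon^{-2}$ for i), and at least $\max(100\epsilon^{-2},n)$ for ii). Then $\Lambda/M\le2/\sqrt M\le\epsilon/5$. Choose $s=O(\Lambda^3\epsilon^{-2})$ such that $28\Lambda\sqrt{\ln(2s)/s}\le\epsilon/2$, and take $\delta=\epsilon/4$. Theorems~\ref{thm:est} and~\ref{thm:cost} give the uniform bound and the costs. In case ii), $\tilde m_k(q)$ is unbiased and its standard deviation is at most $7\Lambda/\sqrt s+\delta\le\epsilon$. Item iii) follows from Markov's inequality and Theorem~\ref{thm:low}, applied with $c=3$ and accuracy $4\epsilon$. \qed

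\section{Room for improvement}\label{sec:room}

Our results are complexity bounds in exact arithmetic, and we report no numerical experiments. The exponents hidden in $\polylog$ have not been optimized. When $l$, $r$ and $\beta/q_{\min}$ are small, the forest algorithm of \cite{BCG} is simpler and \eqref{eq:old} can be smaller than \eqref{eq:new}. Our queries also read edge weights, whereas that algorithm only needs total weights and random neighbours.

A logarithmic gap remains in the number of queries. For bounded $k$ and any one value of $q$, Theorems~\ref{thm:est} and~\ref{thm:cost} give a root mean square error $\epsilon$ with $O(\epsilon^{-2}\log(1/\epsilon))$ queries, against the lower bound $\Omega(\epsilon^{-2})$. We do not know whether this logarithm, or the three others in the uniform bound, are necessary.

\appendix

\section{Working with diagonally dominant matrices}\label{app:sdd}

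Consider first a sub-Laplacian $L-\mathrm{diag}(\kappa_0)$, with killing rates $\kappa_0(x)\ge0$ that can be queried. We grow the aggregates with the walk that is not killed, and we evaluate \eqref{eq:Z} with the killed generator. The errors $\Delta_j$ and $\Delta_j^{k,q}$ are probabilities of the same events as before, intersected with survival. They remain non-negative and non-increasing in $j$, and they are at most their previous values. So Theorems~\ref{thm:agg} and~\ref{thm:est} still hold. In Lemma~\ref{lem:scales} we add $\kappa_0(z)$ to the weight of $\{z,\partial\}$, and Theorem~\ref{thm:cost} follows as before.

Now let $S$ be a real symmetric matrix with $S(x,x)\le-\sum_{y\ne x}|S(x,y)|$ for all $x$. The double cover of \cite{Gr}, described in \cite[Appendix~A]{BCG}, provides sub-Laplacians on $n$ and $2n$ nodes whose spectral measures $\sigma_1$ and $\sigma_2$ are related to that of $S$ by $\sigma=2\sigma_2-\sigma_1$. Both are built in linear time during preprocessing. Estimating each with accuracy $\epsilon/3$ extends Theorems~\ref{thm:main} and~\ref{thm:cdf} to $S$. An arbitrary real symmetric matrix is brought to this form by a shift, and the guarantees then concern the shifted spectrum.

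\section{Sampling spanning trees from bounds on the marginals}\label{app:tree}

We prove Lemma~\ref{lem:tree}, using the chain studied in \cite{ALV}. We rely on three known facts.
\begin{itemize}
\item[(a)] In a connected graph with $t$ edges and arbitrary positive weights, $O(t\log t\log(t/\eta))$ operations produce a spanning tree whose law is within total variation distance $\eta$ of the random spanning tree \cite[Theorem~2]{ALOVV}.
\item[(b)] If an edge $e$ is not a bridge, the random spanning tree conditioned to contain $e$ and the one conditioned to avoid $e$ can be coupled so as to differ by one exchange of edges (\cite{FM}; see also \cite[Chapter~4]{LP}).
\item[(c)] If a sum of independent positive semidefinite matrices of size at most $N$, each of norm at most $1$, has mean $\mu\Id$, then its least eigenvalue is below $\mu/2$ with probability at most $Ne^{-\mu/8}$ \cite{Tr}.
\end{itemize}

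Let $t=\lceil16U\ln(8N)\rceil$. From a spanning tree $T$, one step of the chain draws a list $\mathcal R$ of $t$ independent edges with law $\bar\pi/U$. It forms the multigraph $T+\mathcal R$, in which each copy of $e$ has weight $w_e/\bar\pi_e$, and it moves to a random spanning tree of this multigraph. The state is always a spanning tree.

\medskip\noindent\textbf{Stationarity.} Suppose $T$ is the random spanning tree, and list the edges of $T+\mathcal R$ in uniformly random order as $e_1,\dots,e_{N-1+t}$. Let $B$ be the set of positions occupied by $T$. The joint law of the list and of $B$ is proportional to
\[
\prod_i\bar\pi_{e_i}\ \prod_{i\in B}\frac{w_{e_i}}{\bar\pi_{e_i}}\ \one\bigl\{(e_i)_{i\in B}\text{ is a spanning tree}\bigr\}.
\]
The step resamples $B$ given the list, so it preserves the law of $T$.

\medskip\noindent\textbf{Mixing.} Assume $\bar\pi_e\ge w_eR_e$ for all $e$, where $R_e$ is the effective resistance. Work on the orthogonal complement of the constants, and conjugate by $(-L)^{-1/2}$. The Dirichlet form of one drawn edge $e$ then has norm $w_eR_e/\bar\pi_e\le1$, and that of $\mathcal R$ has mean $(t/U)\Id$. By (c), outside an event of probability at most $1/(64N)$, the Dirichlet form of $\mathcal R$ is at least $8$ times that of the graph. We call such a list good. A good list is connected and spanning.

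Take two spanning trees $T_0+e$ and $T_0+e'$ that differ by one exchange, and use the same $\mathcal R$ for both. Suppose $\mathcal R$ is good, and let $T^*$ be the random spanning tree of $T_0+\mathcal R$. The random spanning tree of $T_0+e+\mathcal R$ contains the distinguished copy of $e$ with probability at most $(w_e/\bar\pi_e)R_e/8\le1/8$. Conditioned to avoid this copy, it has the law of $T^*$. By (b), it can be coupled with $T^*$ at mean exchange distance at most $1/8$. The same holds for $e'$.

Any two spanning trees are at exchange distance less than $N$. The mean distance after one step is thus at most $\frac14+\frac1{64}\le\frac12$. By path coupling \cite{BD}, after $\lceil\log_2(2N/\eta)\rceil$ steps the chain is within $\eta/2$ of stationarity. We perform each step with (a), with errors adding up to at most $\eta/2$. This gives the stated accuracy and cost. \qed

\section{Two facts on polynomials}\label{app:poly}

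\begin{lmm}\label{lem:coef}
If $P$ has degree at most $D$ and $|P|\le1$ on $[0,1]$, then all its coefficients are at most $6^D$ in absolute value.
\end{lmm}

\begin{proof}
On the unit circle $|z|+|z-1|\le3$. So this circle lies within the Bernstein ellipse with foci $0$ and $1$ and parameter $3+2\sqrt2<6$. Bernstein's growth inequality gives $|P|\le6^D$ there, and Cauchy's formula concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Set $c=2^\nu/q\in(\frac1{2k},\frac1k]$ and $y=2^\nu/(2^\nu+\lambda)\in(0,1]$. Then $(q/(q+\lambda))^k=f(y)$, where
\[
f(y)=\Bigl(1+c\Bigl(\frac1y-1\Bigr)\Bigr)^{-k}=\Bigl(\frac y{c+(1-c)y}\Bigr)^k .
\]
We bound $f^{(j)}$ on $[0,1]$, for $j\ge1$ and uniformly in $k$, by Cauchy's estimates.

If $y\le c/4$, use the disc $|z-y|\le c/12$. There $|z|\le c/3$ and $|c+(1-c)z|\ge2c/3$, so $|f(z)|\le2^{-k}$. Since $k/j\le2^{k/j}$,
\[
|f^{(j)}(y)|/j!\le(24k)^j2^{-k}\le(24j)^j .
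\]
If $y>c/4$, use the disc $|z-y|\le y/2$. There $\mathrm{Re}(1/z)\ge\frac2{3y}\ge\frac12+\frac1{6y}$. Since $\frac c{6y}\le\frac23$,
\[
\Bigl|1+c\Bigl(\frac1z-1\Bigr)\Bigr|\ge\Bigl(1-\frac c2\Bigr)\Bigl(1+\frac c{6y}\Bigr)\ge\Bigl(1-\frac c2\Bigr)e^{c/(12y)} .
\]
As $\frac12<kc\le1$, we get $|f(z)|\le2e^{-1/(24y)}$, and
\[
|f^{(j)}(y)|/j!\le2(2/y)^je^{-1/(24y)}\le2(48j/e)^j\le2(24j)^j .
\]
In both cases $|f^{(j)}(y)|\le2(24j^2)^j$.

By Jackson's theorem \cite{Ch}, there is an absolute constant $C\ge1$ such that, for $D\ge2j$, some polynomial of degree at most $D$ is within $(C/D)^j\|f^{(j)}\|_\infty$ of $f$ on $[0,1]$. For $D=\lceil72Cj^2\rceil$ this error is at most $2\cdot3^{-j}$. Interpolation at $D+1$ Chebyshev nodes loses a factor $O(\log D)$, so a suitable $j=O(\log(1/\eta))$ makes the interpolation error at most $\eta$. The interpolating polynomial is computed from $D+1$ values of $f$ in $O(D^3)$ operations. It is bounded by $2$ on $[0,1]$, and Lemma~\ref{lem:coef} bounds its coefficients.
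\end{proof}

\end{document}
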